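# Neighborhood size versus dataset size in recovering the local intrinsic dimensionality of flat data

Claude

*Autonomous unpublished manuscript*

**Abstract** Local estimators of intrinsic dimensionality see only the distances from a query to its $k$ nearest neighbors among $n$ data points. They underestimate large dimensions even when the data lie in an affine subspace. This paper determines how far they can be improved on such data. We consider Euclidean distances, a query drawn from the data distribution, and densities that are at most twice the uniform density on their support and have isoperimetric ratio at most $N$. Suppose that $k\ge(2d)^C$ and $N\ge (Cd)^{d/2}$, where $C$ is an absolute constant. Then the best local estimator needs $N\theta^{-d/2}$ points, up to a factor $e^{O(d)}$, to tell dimension $d$ from $d+1$. Here $\theta\in[1,d]$ solves $\theta\ln(ed/\theta)=\min\{\ln k,d\}$. The bound is attained by an explicit higher-order method of moments. With exponentially many neighbors, this method recovers the dimension of a uniform ball from $e^{O(d)}$ points. Monotone estimators that are accurate on exact power laws, such as the Hill estimator with sufficiently many neighbors, need $(d/C)^{d/2}$ points.

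**Keywords** Intrinsic dimension · Nearest neighbors · Hill estimator · Method of moments · Minimax lower bounds

## 1 Introduction

Many methods in similarity search, outlier detection and representation learning rely on an estimate of the number of degrees of freedom of the data near a given point. The local intrinsic dimensionality (LID) of Houle (2013) expresses this number as the growth rate of the distribution of distances from the point. Amsaleg et al. (2018) derived estimators of LID by maximum likelihood, which gives the estimator of Hill (1975) and Levina and Bickel (2004), and also from moments, probability-weighted moments and regular variation. They call a measure *local* when it uses nothing but the distances from one location to its $k$ nearest neighbors. We keep this meaning.

Underestimation of large dimensions has been reported widely (Binnie et al. 2025), and it occurs without any curvature. On 10,000 points from a 24-dimensional hypercube, Amsaleg et al. obtain an average Hill estimate of 16.66. They observe that accuracy calls for many neighbors while the tail model calls for a small radius, and that a large enough dataset satisfies both demands. This leaves open how large the dataset must be, and whether another function of the same $k$ distances would need much less.

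Earlier bounds address other questions. Eckmann and Ruelle (1992) argued heuristically that the correlation dimension requires exponentially many points. Farahmand et al. (2007) and Grillet and Souto (2022) gave sufficient sample sizes for particular estimators. Kim et al. (2019) bounded the minimax error of estimators that see all coordinates of the data. Seo et al. (2026) found the minimax rate for a smoothed form of LID at a prescribed scale, with constants that depend on the dimension. Gomtsyan et al. (2019) proposed reducing the bias of local estimates by polynomial extrapolation in the radius.

The closest classical lower bound is that of Hall and Welsh (1984) for the index of a regularly varying tail. Such bounds alter one distance distribution near its endpoint, which amounts to altering the data near one prescribed query. In practice the query is itself a data point, so a hard distribution must be misleading at a large fraction of its own points. To our knowledge, matching bounds that track $k$, $n$ and the dimension have not been available in this setting.

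Our results concern Euclidean data on an affine subspace, with a density at most twice the uniform one and an isoperimetric ratio at most $N$ (Definition 2). With $\theta$ as in the abstract, and absolute constants $C,c>0$, the contributions are:

- A higher-order method of moments, depending only on ratios of neighbor distances, that recovers the dimension $d$ exactly from $N(C/\theta)^{d/2}$ points when $k\ge(2d)^C$ (Theorem 1 and Corollary 1).
- A proof that no local estimator can tell $d$ from $d+1$ with $N(C\theta)^{-d/2}$ points or fewer, for every $k$ and every $N\ge(Cd)^{d/2}$ (Theorem 2). For $k$ polynomial in $d$, the first-order method is therefore optimal up to a factor $e^{O(d)}$. Larger neighborhoods save a further factor that reaches $d^{d/2}$, again up to $e^{O(d)}$.
- Lower bounds for monotone estimators that are accurate on exact power laws (Theorem 3). They need $(cd)^{d/2}$ points on a ball and $(cd)^d$ on a hypercube. The new method needs only $C^d$ and $(Cd)^{d/2}$, respectively.

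Section 2 defines the model. The estimator is developed in Sect. 3 and the lower bound in Sect. 4. Section 5 treats balls and hypercubes, and Sect. 6 discusses the limits of the results.

## 2 Local estimators and flat data

Throughout, $C$ and $c$ are positive absolute constants whose values may change between occurrences. The volume $\omega_d$ of the unit ball of $\mathbb R^d$ satisfies $(4/d)^{d/2}\le\omega_d\le(2\pi e/d)^{d/2}$.

Let a query $Q$ and $n$ data points be drawn independently from the same distribution. Write $x_1\le x_2\le\cdots$ for the Euclidean distances from $Q$ to the data points, and $F_q(r)$ for the probability of the ball $B(q,r)$.

**Definition 1** A *$k$-local estimator* is a possibly randomized function of $x_1,\dots,x_{\min\{k,n\}}$. It may depend on $n$ and on the class of distributions under consideration.

**Definition 2** Let $f$ be a probability density on a $d$-dimensional affine subspace. Let $V$ be the volume of $\{f>0\}$, and let $\|\nabla f\|=\int|\nabla f|$ be the total variation of $f$, jumps included. The *isoperimetric ratio* of $f$ is $V\|\nabla f\|^d$. The class $\mathcal C_d(N)$ consists of the densities with $f\le 2/V$ and ratio at most $N$.

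For the uniform distribution on a set, the ratio is $(\text{perimeter})^d/(\text{volume})^{d-1}$. It equals $(2d)^d$ for a hypercube and $d^d\omega_d$ for a ball. By the Sobolev and Hölder inequalities, no density has a smaller ratio than the ball. The assumption $N\ge(Cd)^{d/2}$ thus excludes only values within a factor $e^{O(d)}$ of the smallest possible one.

By the Lebesgue differentiation theorem, $F_Q(r)\sim f(Q)\omega_dr^d$ almost surely as $r\to0$. The tail index that LID estimators target is therefore $d$.

**Definition 3** For $k\ge ed$, let $\theta=\theta(k,d)\in[1,d]$ be the solution of
$$\theta\ln(ed/\theta)=\min\{\ln k,\,d\}.$$
For $k<ed$, put $\theta=1$.

For $ed\le k\le e^d$, the value $\theta$ is of order $\ln k/\ln(ed/\ln k)$. It is bounded when $k$ is polynomial in $d$, and of order $d$ when $k$ is exponential in $d$.

## 3 Estimation

### 3.1 Higher-order method of moments

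Fix an integer *order* $P\ge1$ and put $m=10P$. Consider the empirical moments
$$\hat\mu_r=\frac1{k-1}\sum_{i<k}\Bigl(1-\frac{x_i^2}{x_k^2}\Bigr)^r .$$
For a candidate dimension $j\ge1$ and $0\le p\le P$, define
$$A^{(j)}_p=\sum_{i=0}^p(-1)^i\binom mi\binom{j/2+m+p-i}{p-i}\hat\mu_{m-i}.$$
Equivalently, $A_p^{(j)}$ is the average over $i<k$ of $K_p^{(j)}(x_i^2/x_k^2)$, where
$$K^{(j)}_p(s)=[z^p]\,(1-z)^{-j/2-m-1}(1-s-z)^m \tag{1}$$
and $[z^p]$ extracts the coefficient of $z^p$.

When $j=d$, these numbers turn out to be proportional to kernel estimates of $f(Q)$ of increasing order. They should then nearly agree, which suggests the following test.

**Definition 4** The candidate $j$ is *accepted* if, for some $\alpha>0$,
$$\frac1{P+1}\sum_{p=0}^P\bigl(A_p^{(j)}/\alpha-1\bigr)^2\le\frac1{400}.$$
The estimator $\widehat{\mathrm{ID}}_P$ returns the accepted integer, or $0$ if there is none.

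**Lemma 1** *For any list of distances, at most one integer is accepted.*

*Proof* Suppose that $j<j'$ are accepted, and put $\delta=(j'-j)/2\ge1/2$. Let $(a_p)$ and $(b_p)$ be the two sequences divided by their respective constants $\alpha$, with generating polynomials $a(z)$ and $b(z)$. By (1), $b$ is a constant multiple of $(1-z)^{-\delta}a$ modulo $z^{P+1}$. Hence $ab'-a'b\equiv\delta ab/(1-z)$ modulo $z^P$. The coefficient of $z^{P-1}$ gives
$$\sum_{i+p=P}(p-i)a_ib_p=\delta\sum_{i+p\le P-1}a_ib_p .$$

If all entries were 1, the two sums would be $0$ and $P(P+1)/2$. Each sequence is within Euclidean distance $\sqrt{P+1}/20$ of the constant sequence 1. By Cauchy–Schwarz, each sum is therefore within $\zeta P(P+1)$ of its ideal value, where $\zeta=2/20+1/400$. It follows that $\zeta\ge\delta(1/2-\zeta)$, which forces $\delta<1/2$. □

### 3.2 Bias

Put $\nu=d/2+m$. For $w>0$ define a kernel on $\mathbb R^d$ by
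$$\mathcal K_{p,w}(x)=\frac{\binom\nu m}{\omega_dw^d}\,K_p^{(d)}\bigl(|x|^2/w^2\bigr)\,\mathbf 1\{|x|<w\}.$$
Expanding (1) shows that
$$|\mathcal K_{p,w}|\le\frac{B}{\omega_dw^d},\qquad B=2^m\binom{\nu+P}{P}\binom\nu m\le(2+d/P)^{CP}. \tag{2}$$

The kernel oscillates, and its $L^1$ norm can be very large. Its Fourier transform, however, is bounded by an absolute constant, and this suffices at a random query. To compute the transform, let $(x)_i$ denote the rising factorial and put
$$\Lambda_\nu(u)=\sum_{i\ge0}\frac{(-u)^i}{i!\,(\nu+1)_i}=\Gamma(\nu+1)u^{-\nu/2}J_\nu(2\sqrt u).$$
Then $\Lambda_\nu'=-\Lambda_{\nu+1}/(\nu+1)$.

We use three classical facts about Bessel functions of positive order (Watson 1944). First, $|J_\nu|\le1$ on the positive axis. Second, the positive zeros $j_{\nu,i}$ exceed $\nu$. Third, $\Lambda_\nu(u)=\prod_i(1-4u/j_{\nu,i}^2)$, so that $\sum_i4/j_{\nu,i}^2=1/(\nu+1)$. Consequently,
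$$0<\Lambda_\nu(u)\le e^{-u/(\nu+1)}\quad(0\le u\le\nu^2/4),\qquad |\Lambda_\nu(u)|\le\Gamma(\nu+1)u^{-\nu/2}\quad(u>0). \tag{3}$$

The Bochner–Riesz formula (Stein and Weiss 1971, Chap. IV) reads
$$\frac{\binom\nu m}{\omega_dw^d}\int\bigl(r-|x|^2/w^2\bigr)_+^m e^{-i\xi\cdot x}\,dx=r^\nu\Lambda_\nu(ru),\qquad u=\frac{w^2|\xi|^2}4 .$$
Set $r=1-z$, multiply by $(1-z)^{-\nu-1}$, and take the $p$-th Taylor coefficient. Differentiation under the integral is allowed because $p<m$. The Fourier transform of $\mathcal K_{p,w}$ is thus
$$M_{p,\nu}(u)=\sum_{i=0}^p\frac{u^i\Lambda_{\nu+i}(u)}{i!\,(\nu+1)_i}.$$
Its derivative telescopes:
$$-M_{p,\nu}'(u)=\kappa_p(u):=\frac{u^p\Lambda_{\nu+p+1}(u)}{p!\,(\nu+1)_{p+1}}. \tag{4}$$

**Lemma 2** *For $0\le p\le P$ we have $\int_0^\infty\kappa_p=1$ and $\int_0^\infty|\kappa_p|\le C$. Moreover, for all $u>0$,*
$$\frac u{P+1}\sum_{p=0}^P|\kappa_p(u)|\le C\min\Bigl\{1,\frac u{\nu P}\Bigr\}. \tag{5}$$

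*Proof* We have $M_{p,\nu}(0)=1$, and $M_{p,\nu}(\infty)=0$ by (3). This gives the first claim.

Put $u_1=\nu^2/4\ge\nu P$. By (3),
$$u|\kappa_p(u)|\le\Gamma(\nu+1)\,u^{(p+1-\nu)/2}/p!.$$
At $u=u_1$, Stirling's formula bounds the right side by $C\nu^{3/2}(2/e)^\nu(\nu/2)^p/p!$. Now $(\nu/2)^p/p!\le e^{p+\nu/(2e)}$ and $p\le\nu/10$, while $\ln2-1+\frac1{10}+\frac1{2e}<0$. Hence $u|\kappa_p(u)|\le Cu_1/u$ for $u\ge u_1$. This proves (5) in that range. Since $\kappa_p\ge0$ on $[0,u_1]$, it also proves $\int|\kappa_p|\le C$.

On $[0,u_1]$ the function $M_{P,\nu+1}$ decreases from 1, by (3) and (4). Therefore
$$\sum_{p\le P}\kappa_p(u)=\frac{M_{P,\nu+1}(u)}{\nu+1}\le\frac1\nu ,$$
which gives (5) for $u\le\min\{u_1,12\nu P\}$. Finally, for $12\nu P\le u\le u_1$, (3) gives
$$u\kappa_p(u)\le\frac u\nu\,\frac{(u/\nu)^p}{p!}e^{-u/(2\nu)}\le\frac u\nu\,4^Pe^{-u/(4\nu)}\le\frac u\nu e^{-u/(8\nu)}\le3 .\qquad\square$$

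The next lemma combines two standard devices. One is the control of a supremum over radii by a square function, as in dimension-free maximal inequalities (Bourgain 1986). The other is the bound on Gaussian smoothing in terms of perimeter (Ledoux 1994).

**Lemma 3** *There is an absolute constant $\delta>0$ with the following property. Let $f\in\mathcal C_d(N)$, $\ell=1/\|\nabla f\|$ and $w_0=\delta\ell\sqrt{dP}$. With probability at least $0.98$, the query $q=Q$ satisfies $f(q)\ge1/(100V)$ and*
$$\frac1{P+1}\sum_{p=0}^P\bigl(\mathcal K_{p,w}*f(q)-f(q)\bigr)^2\le\frac{f(q)^2}{1600}\qquad\text{for all }w\le w_0. \tag{6}$$

*Proof* Let $H_\Omega f$ be the part of $f$ with frequencies $|\xi|>\Omega$, and let $G$ be a standard Gaussian vector. Plancherel's theorem gives
$$2(1-e^{-1/2})\|H_\Omega f\|_2^2\le\mathbb E\|f(\cdot+G/\Omega)-f\|_2^2\le\frac{\|f\|_\infty}\Omega\,\mathbb E\int|G\cdot\nabla f|\le\frac2{V\ell\Omega}.$$
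Hence the function
$$W(q)=\int_0^\infty\min\{1,\delta\ell\Omega\}^2\,|H_\Omega f(q)|^2\,\frac{d\Omega}\Omega$$
satisfies $\int W\le C\delta/V$.

Comparing Fourier transforms by means of (4), we have
$$f-\mathcal K_{p,w}*f=\int_0^\infty\kappa_p(u)\,H_{2\sqrt u/w}f\,du .$$
Apply Cauchy–Schwarz with weight $|\kappa_p|$, average over $p$, and use Lemma 2. With $\Omega=2\sqrt u/w$ and $w\le w_0$ we have $u/(\nu P)\le(\delta\ell\Omega)^2$. So the left side of (6) is at most $CW(q)$. For almost every $q$ this holds for all rational $w\le w_0$, and then for all $w\le w_0$ by continuity.

The event $f(Q)<1/(100V)$ has probability at most $0.01$. The probability that this event does not occur and (6) fails is at most
$$\int_{\{f\ge1/(100V)\}}f\cdot\frac{CW}{f^2}\le C\delta .$$
This is at most $0.01$ for small $\delta$. □

### 3.3 Sample size

**Theorem 1** *There is an absolute constant $C$ such that the following holds for all $d,P\ge1$ and $f\in\mathcal C_d(N)$. If*
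$$k\ge(2+d/P)^{CP}\qquad\text{and}\qquad n\ge k^2N(C/P)^{d/2},$$
*then $\widehat{\mathrm{ID}}_P=d$ with probability at least $0.9$.*

*Proof* Condition on a query $q$ with the properties in Lemma 3. By (6), some $p$ has $\mathcal K_{p,w_0}*f(q)\ge f(q)/2$. Then (2) gives
$$F_q(w_0)\ge\frac{\omega_dw_0^d}{200BV}\ge\frac{(4\delta^2P)^{d/2}}{200BN}\ge\frac{100k}n .$$
Since $\mathbb EF_q(x_k)=k/(n+1)$, we have $x_k\le w_0$ with probability at least $0.99$.

Condition further on $x_k=w\le w_0$. The $k-1$ nearer points, taken in random order, are independent with density $f/F_q(w)$ on $B(q,w)$. Put $\lambda=F_q(w)\binom\nu m/(\omega_dw^d)$. Then $\lambda A_p^{(d)}$ is an average of $k-1$ independent terms with mean $\mathcal K_{p,w}*f(q)$. By (2), each term is at most $2B/V\le200Bf(q)$ in absolute value.

The hypothesis on $k$ makes $(k-1)/B^2$ as large a constant as we wish. By Markov's inequality, with probability at least $0.99$ the root mean square over $p$ of $\lambda A_p^{(d)}-\mathcal K_{p,w}*f(q)$ is at most $f(q)/40$. Together with (6), this shows that $d$ is accepted with $\alpha=f(q)/\lambda$. Lemma 1 excludes every other candidate. □

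The estimator requires no knowledge of $N$ or of the scale of the data.

## 4 Lower bounds

We construct two mixtures, one over $\mathcal C_d(N)$ and one over $\mathcal C_{d+1}(N)$, under which the observed distances have laws at total variation distance less than $1/3$. No estimator can then return the correct dimension with probability $2/3$ on every member of both classes. In this situation we say that the classes are *confusable*.

The general scheme of pairing polynomial approximation with moment-matching priors is due to Lepski et al. (1999); see also Wu and Yang (2016). Here the matching must hold at a random query, although the priors are fixed before the query is drawn.

### 4.1 Sparse samples

**Lemma 4** *If $n\le N(Cd)^{-d/2}$, then $\mathcal C_d(N)$ and $\mathcal C_{d+1}(N)$ are confusable for every $k$.*

*Proof* Place $100n$ unit balls along the first axis of $\mathbb R^d$, with consecutive centers at distance $S$. Take the uniform distribution on their union, and its product with the uniform distribution on $[0,1]$. Both ratios are at most $100n\,\omega_d(d+2)^{d+1}\le N$.

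With probability at least $0.99$, no data point lies in the ball of the query. Condition on this event, on the query, on the balls containing the data points, and on all their coordinates except the first. In both models the distances are then independent and of the form $\sqrt{u^2+b}$ with $0\le b\le5$. Only $b$ differs between the models. The variable $u\ge S-2$ is uniform on an interval whose length does not depend on $S$.

As $S\to\infty$, the total variation distance between the laws of $\sqrt{u^2+b}$ and $u$ tends to zero. By dominated convergence, the two models are within $0.01+o(1)$ of each other. □

### 4.2 Distance distributions in a ball

Let $D\subset\mathbb R^{d-1}$ be the ball of radius $d$ about the origin. For $q'\in D$, let $T(s)$ be the density of $|x-q'|^2$ under Lebesgue measure on $D$, with $T=0$ for $s<0$. The next lemma shows that the lower tail of $T$ is very close to an exponential times a polynomial.

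**Lemma 5** *Let $|q'|\ge d-5$, let $p\ge1$ be an integer, and suppose that*
$$100dp\le w^2\le d^2/100. \tag{7}$$
*Put $\gamma=T'(w^2)/T(w^2)$ and $\psi(y)=T(w^2-y/\gamma)/T(w^2)$. Then $25/d\le\gamma\le1/(100p)$, and $\psi\ge c$ on $[0,2]$. Moreover, some polynomial $\chi$ of degree at most $p$ satisfies*
$$|\psi(y)-e^{-y}\chi(y)|\le(Cp/d)^{p/2}e^{-y/2}\qquad\text{for all }y\ge0 .$$

*Proof* Note that (7) forces $d\ge10^4p$. Let $u$ be the component of $x-q'$ in the direction of $-q'$, and let $s=|x-q'|^2$. Then $x\in D$ if and only if $u\ge u_0(s):=(s-d^2+|q'|^2)/(2|q'|)$. Hence
$$T(s)\propto\int_{u_0(s)}^\infty(s-u^2)_+^{d/2-2}\,du .$$
Marginals of log-concave functions are log-concave (Prékopa 1973), so $T$ is log-concave.

Put $g(s)=s-u_0(s)^2$. For $s$ near $w^2$, the substitution $s-u^2=zg(s)$ gives
$$T(s)\propto g(s)^{d/2-1}b(s),\qquad b(s)=\int_0^1\frac{z^{d/2-2}\,dz}{\sqrt{(1-z)s+zu_0(s)^2}} .$$

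We have $d^2-|q'|^2\le10d\le w^2/10$ and $u_0(w^2)^2\le w^2/100$. On the complex disc $|s-w^2|\le w^2/10$, each of $s$, $u_0(s)^2$ and $g(s)$ is therefore within relative distance $1/4$ of its value at the center. The same then holds for the integrand of $b$, and so for $b$. Thus $\ln(T(s)/T(w^2))$ extends holomorphically to the disc, with modulus at most $d/2$.

At the center, $w^2g'/g\in[0.98,1.02]$, and $|w^2b'/b|\le5/2$ by Cauchy's estimate. Hence $d/4\le\gamma w^2\le d$, which gives the bounds on $\gamma$.

On $|y|\le d/40$, the function $y+\ln\psi(y)$ is holomorphic, is bounded by $d$, and vanishes to second order at 0. The Schwarz lemma bounds it by $1600|y|^2/d$. In particular $\psi\ge c$ on $[0,2]$. Also $|e^y\psi(y)|\le C^p$ on $|y|\le\varrho$, where $\varrho=\sqrt{dp}$.

Let $\chi$ be the Taylor polynomial of degree $p$ of $e^y\psi(y)$. We claim that
$$|e^y\psi(y)-\chi(y)|\le3C^p(2y/\varrho)^p\qquad\text{for all }y\ge0.$$
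For $y\le\varrho/2$, this is Cauchy's bound on the remainder. For $y\ge\varrho/2$, Cauchy's bound on the coefficients gives $|\chi(y)|\le2C^p(2y/\varrho)^p$, and log-concavity gives $0\le e^y\psi(y)\le1$. The lemma follows because $y^pe^{-y/2}\le p^p$. □

### 4.3 Concealing a dimension

An additional coordinate of small range changes a distance $|\tau|$ along a line into $\sqrt{\tau^2+Z^2}$. On the functions supplied by Lemma 5, this change can be reproduced exactly by a small linear change in the heights of a step density. It is essential that the size of the change does not grow with $p$.

**Lemma 6** *Let $25/d\le\gamma\le1/(100p)$, and let $U$ be the space of functions $e^{-\gamma\tau^2}\chi(\tau^2)$ with $\deg\chi\le p$. Let $I_{-d},\dots,I_d$ be consecutive unit intervals covering $[-d,d]$. Given a random variable $Z$ with $|Z|\le\sigma$, put $\mathcal S\phi(\tau)=\mathbb E\,\phi(\sqrt{\tau^2+Z^2})$. Then there is a matrix $R$ such that*
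$$\sum_j(a+Ra)_j\int_{I_j}\phi=\sum_ja_j\int_{I_j}\mathcal S\phi\qquad\text{for all }a\in\mathbb R^{2d+1},\ \phi\in U. \tag{8}$$
*Its Frobenius norm satisfies $\|R\|_F\le5\sigma^{3/2}$, and $|Ra|\le5\sigma^{3/2}\max_j|a_j|$.*

*Proof* Give $U$ the norm of $L^2(\mathbb R)$. It is spanned by Hermite functions of order at most $2p$. These are orthogonal eigenfunctions of $-(2\gamma)^{-1}\partial_\tau^2+2\gamma\tau^2$, with eigenvalues at most $4p+1$. Thus
$$(2\gamma)^{-1}\|\phi'\|^2+2\gamma\|\tau\phi\|^2\le(4p+1)\|\phi\|^2 .$$
It follows that $\|\phi'\|\le\|\phi\|$ and $\int_{|\tau|>d}\phi^2\le\|\phi\|^2/100$.

Define $\Pi\phi=(\int_{I_j}\phi)_j$ and $E\phi=(\int_{I_j}(\mathcal S\phi-\phi))_j$. Poincaré's inequality on each interval gives
$$|\Pi\phi|^2\ge\bigl(1-\tfrac1{100}-\pi^{-2}\bigr)\|\phi\|^2.$$
So $\Pi$ has a left inverse $\Pi^+$ of norm at most 2, and $R=(E\Pi^+)^{\top}$ satisfies (8).

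For $u>0$, let $\beta_j(u)$ be the length of $\{\tau\in I_j:u^2-\sigma^2\le\tau^2\le u^2\}$. Since $\phi$ is even,
$$|(E\phi)_j|\le\int_{I_j}\int_{|\tau|}^{\sqrt{\tau^2+\sigma^2}}|\phi'(u)|\,du\,d\tau=\int_0^\infty|\phi'|\,\beta_j .$$
The sum $\beta=\sum_j\beta_j$ is at most $2\min\{u,\sigma^2/u\}$, so $\|\beta\|^2\le16\sigma^3/3$. Therefore
$$\|E\|_F^2\le\sum_j\|\beta_j\|^2\le\|\beta\|^2,\qquad\sum_j|(E\phi)_j|\le\|\beta\|\,\|\phi\|.$$
Both bounds on $R$ follow. □

When the heights are random, such a change is almost undetectable.

**Lemma 7** *Let the vector $a$ have independent coordinates, each with a $C^1$ density on $\mathbb R$ that is supported in $[2/3,4/3]$ and has Fisher information at most $C$. If $\|R\|_F\le1/2$, then the laws of $a$ and $a+Ra$ are at total variation distance at most $C(\|R\|_F+|R\,\mathbb Ea|)$.*

*Proof* Let $\rho_i$ be the logarithmic derivative of the $i$-th density, evaluated at $a_i$. For $0\le t\le1$, let $\varphi_t$ be the density of $(I+tR)a$, and put $M=(I+tR)^{-1}R$. Differentiating the change-of-variables formula gives
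$$\|\partial_t\varphi_t\|_1=\mathbb E\,\bigl|\operatorname{tr}M+\rho\cdot Ma\bigr| .$$
With $\xi=a-\mathbb Ea$, the expression inside the absolute value is
$$\rho\cdot M\,\mathbb Ea+\sum_iM_{ii}(1+\rho_i\xi_i)+\sum_{i\ne j}M_{ij}\rho_i\xi_j .$$

We have $\mathbb E\rho_i=\mathbb E\xi_i=0$, $\mathbb E\rho_i\xi_i=-1$ and $|\xi_i|\le1$. The first two parts are sums of independent centered terms. In the third, terms belonging to different unordered pairs are orthogonal. The three second moments are thus at most $C|M\,\mathbb Ea|^2$, $C\|M\|_F^2$ and $C\|M\|_F^2$. Now use $\|(I+tR)^{-1}\|\le2$ and integrate over $t$. □

### 4.4 The trade-off

**Theorem 2** *There is an absolute constant $C$ such that the following holds for all $d,k\ge1$. If $N\ge(Cd)^{d/2}$ and $n\le N(C\theta)^{-d/2}$, then no $k$-local estimator returns the correct dimension with probability at least $2/3$ on every member of $\mathcal C_d(N)\cup\mathcal C_{d+1}(N)$.*

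*Proof* We choose a small absolute constant $\sigma$, then a small $c_0$, then a large $C_1$, and finally $C$. If $\theta>c_0d$ or $n<C_1^d$, then Lemma 4 applies once $C$ is large. Assume therefore that $\theta\le c_0d$ and $n\ge C_1^d$. Then $k\le(ed/\theta)^\theta\le e^d$.

Put $p=\lceil8\theta\rceil$, and let $\varepsilon=(Cp/d)^{p/2}$ be the error in Lemma 5. For small $c_0$, the base $Cp/d$ is at most $(\theta/ed)^{1/2}$. Hence
$$k\varepsilon\le(\theta/ed)^\theta\le c_0. \tag{9}$$

*The two mixtures.* Let $L\ge200(d+1)$ be an even integer. Let $\varphi$ be the density proportional to $\cos^2(3\pi(a-1)/2)$ on $[2/3,4/3]$. Draw $L/2$ heights independently from $\varphi$, and follow them by their reflections $2-a$ in the same order. Let $h$ be the step function on $[0,L)$ with these heights on successive unit cells. Then $\int h=L$, and any $L/2$ consecutive heights are independent with density $\varphi$.

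In model 0, the data have density $h(t)/V$ at $(t,x')\in[0,L)\times D$, where $V=L\omega_{d-1}d^{d-1}$. In model 1, they have one more independent coordinate, uniform on $[0,\sigma]$. The total variations of the densities are at most $2$ and $2+2/\sigma$. Both isoperimetric ratios are therefore at most $e^{O(d)}V$.

Define $w_*$ by $n\omega_dw_*^d=200kV$, and take the smallest admissible $L$ for which $w_*^2\ge100dp$. There are two cases.

- If $L=200(d+1)$, then $V\le e^{O(d)}d^{d/2}$ and $w_*^d\le e^{O(d)}d^d/n$. So $w_*\le d/30$ for large $C_1$.
- Otherwise minimality gives $w_*\le20\sqrt{dp}$, which is at most $d/30$ for small $c_0$. In this case $V\le n\omega_dw_*^d\le e^{O(d)}n\theta^{d/2}$.

In either case, for large $C$ the two models lie in $\mathcal C_d(N)$ and $\mathcal C_{d+1}(N)$.

*The view from the query.* Write the query as $(q_1,q',z_0)$, where $z_0$ is an unused uniform variable in model 0. It has the same marginal law in both mixtures, and $q_1$ is uniform on $[0,L)$. With probability at least $0.98$, we have $d+1\le q_1\le L-d-1$ and $|q'|\ge d-5$. Condition on such a query.

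Let $I_{-d},\dots,I_d$ be the cells around $q_1$, translated by $-q_1$, and let $a$ be the vector of their heights. In both mixtures its coordinates are conditionally independent. The central one has density $a\varphi(a)$ and the others have density $\varphi$, so Lemma 7 applies.

Let $G(r)$ be the volume of the part of $\mathbb R\times D$ within distance $r$ of $(q_1,q')$. Shrinking the cylinder $[q_1-d,q_1+d]\times D$ toward this point shows that
$$\omega_d(r/3)^d\le G(r)\le\omega_dr^d\qquad(r\le3d).$$
Define $w$ by $nG(w)=200kV$. Then $w_*\le w\le3w_*$, so (7) holds. In model 0 the ball of radius $w$ has probability at least $100k/n$. Hence $x_k<w$ with probability at least $0.99$.

*Matching the distances.* Take $\gamma,\psi,\chi$ from Lemma 5. Take $R$ from Lemma 6, with $Z$ uniform on $[-z_0,\sigma-z_0]$. For $0\le s<w^2$, put $v=\gamma(w^2-s)$ and $\psi_v(\tau)=\psi(v+\gamma\tau^2)$. Given the heights, the squared distance to one data point has the following densities at $s$ in the two models:
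$$g_0^a(s)=\frac{T(w^2)}V\sum_ja_j\int_{I_j}\psi_v,\qquad g_1^a(s)=\frac{T(w^2)}V\sum_ja_j\int_{I_j}\mathcal S\psi_v .$$

Choose $\sigma$ so that Lemmas 6 and 7 give total variation distance at most $0.01$. We can then couple the heights $\tilde a$ of model 0 with the heights $a$ of model 1 so that $\tilde a=a+Ra$ with probability at least $0.99$. Assume this event.

The function $\phi_v(\tau)=e^{-v-\gamma\tau^2}\chi(v+\gamma\tau^2)$ lies in $U$. By (8), the expressions for $g_0^{\tilde a}$ and $g_1^a$ agree when $\psi_v$ is replaced by $\phi_v$. Both $|\psi_v-\phi_v|$ and $|\mathcal S(\psi_v-\phi_v)|$ are at most $\varepsilon e^{-(v+\gamma\tau^2)/2}$. Therefore
$$\int_0^{w^2}|g_0^{\tilde a}-g_1^a|\,ds\le C\varepsilon\,T(w^2)\gamma^{-3/2}/V .$$
Since $\psi\ge c$ on $[0,2]$, we also have
$$G(w)=\int_0^{w^2}\!\!\int T(s-\tau^2)\,d\tau\,ds\ge c\,T(w^2)\gamma^{-3/2}.$$
So the first integral is at most $Ck\varepsilon/n$. By (9), this is at most $0.01/n$ for small $c_0$.

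The $n$ distances, truncated at $w$, can thus be coupled to agree with probability at least $0.99$. Adding the failure probabilities, the vectors $(x_1,\dots,x_k)$ agree with probability at least $0.95$. The classes are confusable. □

**Corollary 1** *Let $n^*$ be the least $n$ for which some $k$-local estimator returns the correct dimension with probability at least $2/3$ throughout $\mathcal C_d(N)\cup\mathcal C_{d+1}(N)$. There is an absolute constant $C$ such that, for $k\ge(2d)^C$ and $N\ge(Cd)^{d/2}$,*
$$N(C\theta)^{-d/2}\le n^*\le N(C/\theta)^{d/2}.$$

*Proof* The lower bound is Theorem 2. For the upper bound, let $C_2$ be the constant in Theorem 1, and choose $M\ge2$ with $C_2(1+\ln3M)\le M$. Put
$$P=\max\{1,\lfloor\theta/M\rfloor\},\qquad k'=\bigl\lceil(4d/P)^{C_2P}\bigr\rceil.$$
Then $\theta/(2M)\le P\le d$ and $k'=e^{O(d)}$.

If $P=1$, then $k'\le k$ for large $C$. Otherwise $4d/P\le8Md/\theta\le(ed/\theta)^{1+\ln3M}$, so $(4d/P)^{C_2P}\le(ed/\theta)^\theta\le k$, and again $k'\le k$. Since $2+(d+1)/P\le4d/P$, Theorem 1 applies in both dimensions to the first $k'$ neighbors, and gives the stated bound. □

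## 5 Balls and hypercubes

Theorem 2 concerns the worst distribution in a class. We now show that the usual estimators miss the gain of Theorem 1 on two standard examples.

**Definition 5** An estimator is *monotone* if it is a function of the ratios $x_i/x_k$ that is non-decreasing in each of them.

With threshold $x_k$, this covers the maximum likelihood, moment and generalized expansion dimension estimators in Amsaleg et al. (2018). It also covers their probability-weighted moment estimator, read as $+\infty$ when its denominator is not positive. Write $\Pr_s$ for probabilities when the distances follow the exact power law $F(r)=r^s$ on $[0,1]$.

**Theorem 3** *There is an absolute constant $c>0$ with the following property. Let $1\le\Delta\le d/2$ and $2\le k\le n$. Suppose that the data are uniform on a $d$-dimensional ball and $n\le(cd/\Delta)^{d/2}$, or uniform on a $d$-dimensional hypercube and $n\le(cd/\Delta)^d$. Then every monotone estimator satisfies*
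$$\Pr\bigl[\widehat{\mathrm{ID}}\ge y\bigr]\le{\Pr}_{d-\Delta}\bigl[\widehat{\mathrm{ID}}\ge y\bigr]+\tfrac1{20}\qquad\text{for all }y .$$

*Proof* Put $s=d-\Delta$, and note that $n\ge2$ forces $d\ge\Delta/c$. We show that, for a set of queries of probability at least $0.99$, the distance distribution $F=F_q$ is within total variation distance $0.01/n$ of some $\tilde F$ for which $\tilde F(r)/r^s$ is non-increasing.

This suffices. Under $\tilde F$, given $x_k=w$, the unordered ratios are independent with distribution function $\tilde F(uw)/\tilde F(w)\ge u^s$. They are thus stochastically smaller than under $\Pr_s$.

*The unit ball.* With probability at least $0.99$, we have $1-|q|^2\le10/d$. The distance density is
$$F'(r)=d\,r^{d-1}\Phi(\eta(r)),\qquad \eta(r)=\frac{r^2-1+|q|^2}{2r|q|},$$
where $\Phi$ is the upper tail of one coordinate of a uniform unit vector. That coordinate has density proportional to $(1-t^2)^{(d-3)/2}$. Inserting the factor $t/\eta\ge1$ in the tail integral gives $-\Phi'(\eta)/\Phi(\eta)\ge(d-1)\eta$ for $0<\eta<1$.

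Put $r_0=\sqrt{20\Delta/d}$. For $r\ge r_0$ we have $\eta\ge r/4$ and $r\eta'\ge r/2$. Wherever $F'>0$ in this range,
$$-r\frac{\mathrm d}{\mathrm dr}\ln\Phi(\eta(r))\ge\frac{(d-1)r^2}8\ge\Delta .$$
So $F'(r)/r^{s-1}$ is non-increasing on $[r_0,\infty)$. Extend this ratio as a constant below $r_0$ and renormalize to obtain $\tilde F$. Before renormalization, the old and new masses below $r_0$ are at most $r_0^d$ and $2r_0^d$. The total variation distance is at most $4r_0^d\le0.01/n$.

*The cube $[0,1]^d$.* Let $g_i$ be the density of the $i$-th coordinate of a uniform point in $B(q,r)\cap[0,1]^d$. The divergence theorem for the field $x-q$ gives
$$d-\frac{rF'(r)}{F(r)}\ge\sum_iq_i\,g_i(0). \tag{10}$$
Let $F_{-i}$ be the distance distribution with coordinate $i$ deleted. For $t\in[0,1]$,
$$g_i(t)=F_{-i}\Bigl(\sqrt{(r^2-(t-q_i)^2)_+}\Bigr)\Big/F(r),$$
which is largest at $t=q_i$.

Put $u=r/\sqrt d$. Some coordinate $j$ has variance at most $u^2$, so $g_j(q_j)\ge1/(\sqrt{12}\,u)$. The distance from any $q_i$ to a uniform point of $[0,1]$ has a distribution function between $\min\{t,1\}$ and $2\min\{t,1\}$. Conditioning on the coordinates other than $i$ and $j$ therefore gives $F_{-i}\ge F_{-j}/2$. Thus $g_i(q_i)\ge1/(7u)$ for every $i$.

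Convexity of the cube gives $F_{-i}(\alpha r)\ge\alpha^{d-1}F_{-i}(r)$ for $\alpha\le1$. So $q_i\le u$ implies $g_i(0)\ge e^{-1/2}g_i(q_i)$. Each coordinate with $u/4\le q_i\le u$ thus contributes at least $1/50$ to (10).

Let $u_0=3200\Delta/d$. Apply Chebyshev's inequality to each interval $[2^{-l-1},2^{-l}]\subset[0,1]$ of length at least $u_0/4$. With probability at least $1-32/(du_0)\ge0.99$, each contains at least $du_0/8=400\Delta$ of the $q_i$. For $u_0\le u\le1$, the range $[u/4,u]$ contains one of these intervals, so (10) gives $rF'/F\le s$. For $u>1$ we have $F'=0$.

Hence $F(r)/r^s$ is non-increasing beyond $r_0=u_0\sqrt d$. Extending this ratio as a constant below $r_0$ changes the distribution by at most $F(r_0)\le(5u_0)^d\le0.01/n$. □

Take $\Delta=1$ and $y=d-1/2$. Suppose that a monotone estimator, after rounding, identifies an exact power law of index $d-1$ with probability at least $2/3$. Then it underestimates $d$ with probability above $1/2$ whenever $n$ is at most the value in the middle column of Table 1. The last column follows from Theorem 1, with $P$ of order $d$ and $k=e^{O(d)}$.

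**Table 1** Dataset sizes for exact recovery of the dimension

| Distribution | Necessary for such a monotone estimator | Sufficient for $\widehat{\mathrm{ID}}_P$ |
|---|---|---|
| Ball | $(cd)^{d/2}$ | $C^d$ |
| Hypercube | $(cd)^{d}$ | $(Cd)^{d/2}$ |

## 6 Conclusion

For the flat data considered here, and in the range of Corollary 1, a neighborhood of size $k$ supports a moment correction of order about $\theta(k,d)$. This reduces the required dataset by a factor $\theta^{d/2}$, and no local estimator can do better, up to factors $e^{O(d)}$. A superexponential improvement is possible, but only with superpolynomially many neighbors.

The constants in the proofs are very large, and we make no claim about performance at practical sample sizes. The lower bound extends to any class of manifolds that contains our flat examples, but the upper bound is proved only without curvature. The lower bound concerns exact recovery from one query. It does not cover methods that pool many queries or use the distances between neighbors. We do not know whether the full gain $d^{d/2}$ remains available on manifolds of bounded curvature.
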